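# Minimax Limits for Extremal Quantile Treatment Effects with an Estimated Propensity Score

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extremal quantile treatment effects can be estimated at the classical extreme value rate when a very smooth propensity score is fitted by a sieve. We determine how far this extends to other fits. We assume unconfoundedness, strict overlap, and potential outcome quantiles that are Pareto up to a relative error $O(\tau^b)$ at tail level $\tau$. The target level is $p=O(1/n)$, and rates omit a factor $\log(1/p)$ and apply when the total error tends to zero. The classical rate is then $k^{-1/2}$, where $k=n^{2b/(1+2b)}$.

If only the root mean squared error $\varepsilon=o(1/\log n)$ of the fitted propensity score is known, the minimax rate is $(1/n+\varepsilon^2)^{b/(1+2b)}$. We also find the rate when an outcome fit is available. Errors of $n^{-1/4}$ in both fits give only $n^{-b/(2+2b)}$, and in a range of cases that includes this one we obtain the exact minimax constant. If the propensity score lies in a known class of $2^d$ functions, a sequential estimator attains $k^{-1/2}+(d/n)^{b/(1+b)}$, which is optimal for the worst class. Logistic regression with polynomially many bounded covariates of arbitrary distribution and bounded coefficients has the same exponent. Thus about $\sqrt k$ parameters can be fitted without loss.

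## 1 Introduction

Risk assessments often ask how a treatment changes outcomes that are larger than any in the sample. Let $D$ be a binary treatment, $Y(0)$ and $Y(1)$ the potential outcomes, and $X$ a vector of confounders. We observe $n$ independent copies of $(X,D,Y)$, where $Y=Y(D)$. With $q_j$ the quantile function of $Y(j)$, the extremal quantile treatment effect (QTE) is
$$\delta(1-p_n)=q_1(1-p_n)-q_0(1-p_n),\qquad np_n=O(1).$$

Building on Firpo (2007) and Zhang (2018), Deuber, Li, Engelke and Maathuis (2024) estimate this effect by extrapolating with an inverse propensity score weighted Hill estimator. Suppose that the Pareto approximation at tail level $\tau$ has relative error of order $\tau^b$. With the best threshold, their estimator has relative error of order
$$\frac{\ell_n}{\sqrt{k_n}},\qquad\text{where }\ \ell_n:=\log(1/p_n),\quad k_n:=n^{2b/(1+2b)}. \tag{1}$$
The factor $k_n^{-1/2}$ is the optimal rate for the extreme value index even without confounding (Hall and Welsh, 1984; Drees, 2001). Confounding therefore costs nothing in rate.

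This conclusion is proved for a polynomial sieve. It requires a covariate density that is bounded below, and at least four derivatives of the propensity score per covariate. Later work includes a location-invariant estimator (Yu et al., 2026) and an estimating equation approach with root-$n$ consistent nuisance parameters (Li and Castro-Camilo, 2026). The most flexible result we know is that of Carl, Padoan and Rizzelli (2026), who use $k$ exceedances and allow any fit whose maximal error is $o_p(k^{-1/2})$. These are sufficient conditions. We ask what is necessary, in particular for learners that only come with a mean squared error guarantee.

One might expect little to be needed, since $n$ observations inform the propensity score and only $k$ inform the tail. However, an event of probability $\tau$ may be confined to a set of covariates of probability $\tau$. On that set, a fit with root mean squared error $\varepsilon$ may be wrong by $\varepsilon/\sqrt\tau$. The relative sampling error is $1/\sqrt{n\tau}$, so moving further into the tail does not improve the comparison.

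We show that no estimator avoids this difficulty. The following rates multiply $\ell_n$. They hold under Assumptions 1 and 2 below whenever the product tends to zero.

1. **Black-box fits.** Suppose the propensity score fit has error $\varepsilon=o(1/\log n)$, and the conditional probability of an exceedance at level $\tau$ is fitted with error $\eta\tau^\omega$, where $\eta=O(1)$ and $0\le\omega<1$. The minimax rate is
$$k_n^{-1/2}+\min\big\{\varepsilon^{2b/(1+2b)},\ (\varepsilon\eta)^{b/(1+b-\omega)}\big\}$$
(Theorem 1). In particular, the $n^{-1/4}$ rule of double machine learning (Chernozhukov et al., 2018) is insufficient for every $b$.

2. **Exact constant.** When the term in $\varepsilon\eta$ determines the rate with a small margin, we find the minimax error up to a factor $1+o(1)$. It is attained by extrapolating from two quantiles (Theorem 2).

3. **Propensity score models.** For any class of $2^d$ propensity scores, the rate $k_n^{-1/2}+(d/n)^{b/(1+b)}$ is attainable without an outcome model, and for some classes it is optimal (Theorem 3). Up to a factor $n^{o(1)}$, it is also the minimax rate for logistic regression with $d=n^\kappa$ covariates, $0<\kappa<1$. Here covariates and coefficients are bounded, the covariate law is arbitrary, and $\ell_n=n^{o(1)}$ (Theorem 4).

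The black-box formulation is due to Balakrishnan, Kennedy and Wasserman (2023). Within it, Jin and Syrgkanis (2025) prove that doubly robust estimation of the average treatment effect is optimal up to constants. They keep the outcome fit bounded away from zero, which excludes rare events. Zeng et al. (2024) prove lower bounds for the average effect with many discrete covariates by moment matching. These are the closest lower bounds we know. In our problem the estimator may combine all thresholds through the Pareto approximation, so the hard instances must respect the tail model and the error guarantees at every threshold simultaneously.

Section 2 sets up the model. Section 3 treats black-box fits and Section 4 treats propensity score models. Section 5 discusses limitations, and the Appendix contains all proofs.

## 2 Preliminaries

### 2.1 The Model and the Minimax Error

Write $\Pi_1(x)=\Pi(x)=P(D=1\mid X=x)$ and $\Pi_0=1-\Pi$. Let
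$$S_j(y)=P(Y(j)>y),\qquad \mu_j(y,x)=P(Y(j)>y\mid X=x).$$
The law of the Euclidean covariate $X$ is unknown, and $\|\cdot\|$ denotes its $L^2$ norm. We fix $c\in(0,1/4]$, $\tau_0\in(0,1)$ and $b,L,\bar\gamma>0$.

**Assumption 1.**

i) $(Y(0),Y(1))$ is independent of $D$ given $X$.

ii) $c\le\Pi(X)\le1-c$ almost surely.

**Assumption 2.** For $j=0,1$, the function $S_j$ is continuous, and there are $\gamma_j\in(0,\bar\gamma]$ and $\beta_j\in\mathbb R$ such that, for $0<\tau\le\tau_0$, we have $q_j(1-\tau)>0$ and
$$|\log q_j(1-\tau)-\beta_j+\gamma_j\log\tau|\le\gamma_jL\tau^b .$$

Assumption 2 is a uniform version of the second-order condition. A law with second-order parameter $\rho<0$ satisfies it, with suitable constants, for every $b<|\rho|$. It does so for $b=|\rho|$ if the auxiliary function is $O(t^\rho)$; see de Haan and Ferreira (2006).

As in Deuber et al. (2024), errors are measured relative to the larger quantile. Fix $\alpha\in(0,1/2)$. The minimax error over a model $\mathcal M$ is
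$$R_n(\mathcal M)=\inf\Big\{t\ge0:\ \inf_{\hat\delta}\sup_{\mathcal M}P\Big(\frac{|\hat\delta-\delta(1-p_n)|}{\max_jq_j(1-p_n)}>t\Big)\le\alpha\Big\}.$$
Throughout, $np_n=O(1)$.

### 2.2 Extrapolation from Two Points

Our estimators use two thresholds $y_1,y_2$ and two numbers $s_1>s_2$ that approximate $S_j(y_1)$ and $S_j(y_2)$. Set
$$\hat\gamma_j=\frac{\log(y_2/y_1)}{\log(s_1/s_2)},\qquad \hat Q_j=y_2\Big(\frac{s_2}{p_n}\Big)^{\hat\gamma_j},\qquad\hat\delta=\hat Q_1-\hat Q_0, \tag{2}$$
with $\hat\delta=0$ if this is undefined. This is the extrapolation of Weissman (1978), combined with a two-point index estimator of the kind studied by Carpentier and Kim (2015).

**Lemma 1.** Suppose that Assumption 2 holds, $s_1>s_2\ge p_n$, and $p_n,S_j(y_1),S_j(y_2)<\tau_0$. Let $z_i=|\log(S_j(y_i)/s_i)|+LS_j(y_i)^b$. Then
$$\Big|\log\frac{\hat Q_j}{q_j(1-p_n)}\Big|\le\bar\gamma\Big\{z_2+Lp_n^b+(z_1+z_2)\frac{\log(s_2/p_n)}{\log(s_1/s_2)}\Big\}.$$

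If the left side is at most $x$ in both arms, the relative error of $\hat\delta$ is at most $2(e^x-1)$.

## 3 Extremal QTE Estimation with Black-Box Fits

We are given a fit $\tilde\Pi$ with values in $[c,1-c]$, and write $\tilde\Pi_1=\tilde\Pi$ and $\tilde\Pi_0=1-\tilde\Pi$. We are also given fits $\tilde\mu_j(y,x)\in[0,1]$ that are nonincreasing and right-continuous in $y$. The fits are nonrandom, as they are after conditioning on a separate training sample.

**Assumption 3.** For $j=0,1$:

i) $\|\Pi_j/\tilde\Pi_j-1\|\le\varepsilon_n$.

ii) $\|\tilde\mu_j(y,\cdot)-\mu_j(y,\cdot)\|\le\eta_nS_j(y)^\omega$ for all $y$.

Let $\mathcal B_n$ consist of all laws and fits that satisfy Assumptions 1–3. An estimator may use the fits and the constants of the model.

By overlap, part i) is equivalent up to constants to a bound on the root mean squared error. Part ii) covers several situations.

- For $\omega=0$, it is an ordinary error bound that holds at each threshold.
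- For $\tilde\mu_j=0$, $\omega=1/2$ and $\eta_n\ge1$, it always holds, because $\|\mu_j\|^2\le S_j$. This is the case of no outcome model.
- For $\tilde\mu_j=0$ and $\omega>1/2$, it limits how strongly the extremes concentrate in the covariate space. It is then a polynomial version of the condition $\|\mu_j\|^2=o(S_j)$ in Assumption 6 of Deuber et al. (2024). Their random scale model has $\omega=1$.

### 3.1 The Estimator

We invert the augmented weighted estimator of Robins, Rotnitzky and Zhao (1994):
$$\hat S_j(y)=\frac1n\sum_{i=1}^n\Big[\tilde\mu_j(y,X_i)+\frac{1\{D_i=j\}}{\tilde\Pi_j(X_i)}\big(1\{Y_i>y\}-\tilde\mu_j(y,X_i)\big)\Big],$$
$$\hat y_j(s)=\sup\{y:\hat S_j(y)>s\}. \tag{3}$$
We then apply (2) with $y_i=\hat y_j(s_i)$ at two deterministic levels, specified in the proofs. If the guarantee for $\tilde\mu_j$ at those levels is worse than that of the zero function, we first replace $\tilde\mu_j$ by zero.

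### 3.2 The Minimax Rate

**Theorem 1.** Suppose that $\varepsilon_n\log n\to0$ and that one of the following holds.

i) $0\le\omega<1$, $\eta_n=O(1)$, and
$$r_n=k_n^{-1/2}+\min\big\{\varepsilon_n^{2b/(1+2b)},\ (\varepsilon_n\eta_n)^{b/(1+b-\omega)}\big\}.$$

ii) $\omega=1$, $\eta_n=\eta\ge2$ is fixed, and
$$r_n=k_n^{-1/2}+\frac{\varepsilon_n}{\log(e+\varepsilon_n\sqrt{k_n})}.$$

If $r_n\ell_n\to0$, then
$$R_n(\mathcal B_n)\asymp r_n\ell_n .$$
If $\eta_n\ge2$, the same is true of the submodel with $\tilde\mu_0=\tilde\mu_1=0$.

Comparing the terms of $r_n$ gives a necessary and sufficient condition.

**Corollary 1.** Under the conditions of Theorem 1, the rate (1) is attainable over $\mathcal B_n$ if and only if
$$\min\big\{n^{1/2}\varepsilon_n,\ n^{(1+b-\omega)/(1+2b)}\varepsilon_n\eta_n\big\}=O(1).$$

The main cases are as follows.

| Information about the outcome | Rate (1) is attainable if and only if |
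|---|---|
| None | $\varepsilon_n=O(n^{-1/2})$ |
| A fit with error $\eta_n=\varepsilon_n$ at every threshold | $\varepsilon_n=O(n^{-(1+b)/(2+4b)})$ |
| No fit, but $\lVert\mu_j\rVert\le2S_j^\omega$ with $1/2<\omega\le1$ | $\varepsilon_n=O(n^{-(1+b-\omega)/(1+2b)})$ |

In the first row, $r_n\asymp(1/n+\varepsilon_n^2)^{b/(1+2b)}$. A learner with mean squared error $\varepsilon_n^2\gg1/n$ thus reduces the effective sample size to $\varepsilon_n^{-2}$. In the second row, the required exponent exceeds $1/4$ for every $b$.

The third row gives a new role to Assumption 6 of Deuber et al. (2024). In their theory it only decides whether the variance estimator is exact or conservative. With a black-box propensity score, its quantitative form decides the rate.

**Remark 1.** The lower bound for $\omega=1$ uses laws with $\sup_x|\Pi(x)-\tilde\Pi(x)|\le\varepsilon_n/2$. A guarantee on the maximal error alone must therefore be $O(k_n^{-1/2})$ to deliver (1). In this sense, the order of the condition of Carl et al. (2026) cannot be relaxed.

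### 3.3 The Exact Constant

For $a=1-\omega>0$, let $\Lambda(v)=Le^{-bv}+e^{av}$ and
$$K=\min_{v_1<v_2}\frac{\Lambda(v_1)+\Lambda(v_2)}{v_2-v_1}=\min_{t>0}\frac{a+b}{t}\Big(\frac{L\cosh bt}{a}\Big)^{\frac a{a+b}}\Big(\frac{\cosh at}{b}\Big)^{\frac b{a+b}}. \tag{4}$$
The second form follows by writing $v_1=v-t$, $v_2=v+t$ and minimizing over $v$. The two terms of $\Lambda$ are the tail approximation bias and the confounding bias.

**Theorem 2.** Assume the conditions of Theorem 1, case i), and let $\tau_n=(\varepsilon_n\eta_n)^{1/(a+b)}$. Suppose also that
$$n\tau_n^{1+2b}\to\infty\qquad\text{and}\qquad\eta_n\tau_n^{\omega-1/2}\log n\to0 .$$
Then
$$R_n(\mathcal B_n)=(2+o(1))\,\bar\gamma K\,\tau_n^b\log(\tau_n/p_n).$$
This is attained by (2) and (3) with $s_i=\tau_ne^{-v_i}$, where $(v_1,v_2)$ is a minimizer in (4).

The first condition makes the sampling error negligible. The second says that, at level $\tau_n$, the outcome guarantee improves on the trivial bound by more than a logarithm. Both hold for every $b$ when $\omega=0$ and $\varepsilon_n=\eta_n=n^{-1/4}$.

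For example, if also $b=1$ and $p_n=1/n$, then $K\approx3.018\sqrt L$ and the optimal levels have ratio $s_1/s_2\approx11$. The minimax error is asymptotically about $4.53\,\bar\gamma\sqrt L\,n^{-1/4}\log n$, whereas (1) is $n^{-1/3}\log n$.

The proof matches a linear rule with a hardest pair of alternatives, in the spirit of optimal recovery (Donoho, 1994).

## 4 Extremal QTE Estimation with a Propensity Score Model

Now let $\mathcal G$ be a known class of propensity scores. Let $\mathcal M(\mathcal G)$ contain the laws that satisfy Assumptions 1 and 2 and have $\Pi\in\mathcal G$. The dependence of the outcomes on $X$ is unrestricted.

We say that $\mathcal G$ has *complexity at most* $d\ge1$ if each member is within $1/n$, in supremum norm, of a member of a set $\mathcal G_0$ of at most $2^d$ functions with values in $[c,1-c]$.

Such a class can be fitted with mean squared error of order $d/n$. By Theorem 1, that fact alone yields only the rate $(d/n)^{b/(1+2b)}$. Using the class itself does better.

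### 4.1 A Sequential Estimator

Fix a threshold $y$ and let $Z_i=1\{Y_i>y\}$. We describe the treated arm. For the control arm, replace $D$ by $1-D$ and each $\pi$ by $1-\pi$.

Let $\tilde\pi_i$ be the average of $\pi(X_i)$ over $\pi\in\mathcal G_0$, with weights proportional to
$$\prod_{l<i}\pi(X_l)^{D_l}(1-\pi(X_l))^{1-D_l}.$$
Let $\mathcal V$ consist of the constant sequence $v_i=-1/2$ and, for each $\pi\in\mathcal G_0$, the two sequences
$$v_i=\pm\frac c2\Big(\frac1{\tilde\pi_i}-\frac1{\pi(X_i)}\Big).$$
Define recursively
$$h_i=1\Big\{\sum_{v\in\mathcal V}v_i\prod_{l<i}\big(1+v_lD_l(Z_l-h_l)\big)>0\Big\},$$
and set
$$\check S_1(y)=\frac1n\sum_{i=1}^n\Big[h_i+\frac{D_i}{\tilde\pi_i}(Z_i-h_i)\Big]. \tag{5}$$

The $h_i$ need not estimate $\mu_1$. They make the residuals nearly orthogonal to every possible error in the weights. The constant sequence keeps most $h_i$ equal to zero when exceedances are rare, which keeps the variance small.

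**Lemma 2.** Suppose that Assumption 1 holds and that $\Pi$ lies in a class of complexity at most $d$. Then, for a constant $C$ depending only on $c$,
$$E|\check S_j(y)-S_j(y)|\le C\Big(\sqrt{\frac{S_j(y)}n}+\frac dn\Big).$$

The ingredients of (5) are known. The $\tilde\pi_i$ are Bayes mixture forecasts (Yang and Barron, 1999). The $h_i$ combine defensive forecasting (Vovk, Takemura and Shafer, 2005) with the product weights of Cesa-Bianchi, Mansour and Stoltz (2007). Orthogonality to a class of weights is the idea behind Kim et al. (2022), and Hirshberg and Wager (2021) study a counterpart with a class of outcome regressions.

### 4.2 The Minimax Rate

The *parity class* has covariate space $\{0,1\}^d$ together with one further point $x_*$. For $\theta\in\{0,1\}^d$, set $\pi_\theta(x_*)=1/2$. At the other points, set $\pi_\theta(x)=1/4$ or $3/4$ according as $\theta^Tx$ is even or odd.

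**Theorem 3.** Let $d=d_n\ge1$ be integers, let
$$r_n=k_n^{-1/2}+(d/n)^{b/(1+b)},$$
and suppose that $r_n\ell_n\to0$.

i) Uniformly over classes $\mathcal G$ of complexity at most $d$, we have $R_n(\mathcal M(\mathcal G))=O(r_n\ell_n)$.

ii) For the parity class, $R_n(\mathcal M(\mathcal G))\asymp r_n\ell_n$.

The rate (1) is therefore attainable for all classes of complexity $d$ exactly when $d=O(\sqrt{k_n})$. For comparison, Lemma 2 gives root-$n$ estimates of central probabilities whenever $d=O(\sqrt n)$. The same exponent governs ordinary logistic regression.

**Theorem 4.** Let $d=\lfloor n^\kappa\rfloor$ with $0<\kappa<1$, and fix $B\ge2$. Let $\mathcal L_n$ contain the laws that satisfy Assumptions 1 and 2, have $X\in[-1,1]^d$, and have $\operatorname{logit}\Pi(X)=\theta^TX$ for some $\theta\in[-B,B]^d$. If $\ell_n=n^{o(1)}$, then
$$R_n(\mathcal L_n)=n^{-\min\left\{\frac b{1+2b},\ \frac{(1-\kappa)b}{1+b}\right\}+o(1)}.$$

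**Remark 2.** Fix $\omega$ with $1/2<\omega<\min\{1,(1+b)/2\}$. The lower bounds in Theorems 3 and 4 remain valid under the further restriction that $\|\mu_j(y,\cdot)\|\le2S_j(y)^\omega$ for all $y$ and $j$. So Assumption 6 of Deuber et al. (2024), even in this polynomial form, does not lift the limit of about $\sqrt{k_n}$ parameters.

## 5 Discussion

Our bounds do not conflict with the sieve theory of Deuber et al. (2024). They show that its rate cannot be recovered from a nonparametric mean squared error bound on the propensity score alone. Nor can it be recovered from a correctly specified logistic model with polynomially more than $\sqrt{k_n}$ parameters and an unrestricted design. Extremes may arise where the fit is poor, or in strata too small to fit.

Several questions remain open. The estimators use $b$ and the stated error or complexity bounds, and we have not studied data-driven tuning or finite-sample performance. The exact constant is proved only under the conditions of Theorem 2. Theorem 4 leaves a subpolynomial factor undetermined. Finally, Assumption 2 excludes tails with second-order parameter zero.

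## Appendix A: Proofs

Inequalities are asserted for large $n$, and $O_p$ and $o_p$ are uniform over the model. Constants $C$ may depend on the fixed parameters, but not on $n$, the law, or the small constant $c_0$ introduced below. We often drop the index $n$.

### A.1 Proof of Lemma 1

We drop the index $j$. Let $t=S(y)<\tau_0$. Then $t>0$, since $q$ is unbounded. For every $t'<t$ we have $q(1-t)\le y<q(1-t')$. Letting $t'\uparrow t$ gives
$$|\log y-\beta+\gamma\log t|\le\gamma Lt^b.$$
Hence $\log y_i=\beta-\gamma\log s_i+\gamma z_i'$ with $|z_i'|\le z_i$. It follows that
$$\log\hat Q=\beta-\gamma\log p_n+\gamma z_2'+\gamma(z_2'-z_1')\frac{\log(s_2/p_n)}{\log(s_1/s_2)}.$$
Assumption 2 at level $p_n$ completes the proof. ∎

### A.2 Tools for the Lower Bounds

We use Le Cam's argument in the following form. Take two priors on the model, with the same fits, such that the quantiles are constant under each prior. Suppose that all four quantiles are at most $\bar q$ and that the two QTEs differ by $2t\bar q$. If the two mixture laws of the sample have total variation distance less than $1-2\alpha$, then $R_n\ge t$. Indeed, no estimate has relative error below $t$ under both priors, so the two error probabilities sum to at least one minus that distance.

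We also use that the total variation distance between two $n$-fold products is at most $(n\chi^2/2)^{1/2}$, where $\chi^2$ is the divergence for one observation.

Let $r_n\ge k_n^{-1/2}$ satisfy $r_n\ell_n\to0$, and let $c_0\in(0,1)$. Put
$$\Delta=c_0r_n,\quad \tau=\Big(\frac\Delta{bL}\Big)^{1/b},\quad u_0=\log\frac1\tau,\quad T=1+\Big(4+\frac2b\Big)\log(r_n\sqrt{k_n}).$$
Then $T=O(\log n)$ and $\Delta T\to0$. On $[0,\infty)$, let $f(u)=e^{-u}$, and let $f_\Delta$ be the density with survival function $\exp\{-u-\Delta(u-u_0)_+\}$.

For Theorems 1, 3 and 4, we take $Y(1)=e^{\bar\gamma U}$, where $U$ has density $f$ or $f_\Delta$. The outcome $Y(0)$ is independent of everything else, with $q_0(1-t)=t^{-\bar\gamma/2}$. A threshold $y$ is identified with $u=\bar\gamma^{-1}\log y$. Pairs of this type go back to Hall and Welsh (1984).

**Lemma A.1.**

i) Both choices satisfy Assumption 2. All quantiles at level $1-p_n$ are at most $e^{\bar\gamma\ell_n}$, and the two QTEs differ by at least $\Delta\ell_ne^{\bar\gamma\ell_n}/C$.

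ii) We have $n\int(f_\Delta-f)^2/f\le n\tau\Delta^2\le Cc_0^2(r_n\sqrt{k_n})^{2+1/b}$.

iii) There is a function $\varphi$, supported on $(u_0,u_0+T+1]$, with $\int\varphi=0$ and
$$|\varphi(u)|\le C\Delta\{1+(u-u_0)_+\}\min\{f(u),f_\Delta(u)\},\qquad n\int\frac{(f_\Delta-f-\varphi)^2}{f}\le Cc_0^2 .$$

*Proof.* i) Under $f$, the outcome is exactly Pareto. Under $f_\Delta$, let $\gamma'=\bar\gamma/(1+\Delta)$. For $w\ge u_0$,
$$\log q_1(1-e^{-w})=\bar\gamma u_0+\gamma'(w-u_0).$$
For $w<u_0$, the deviation from this line is
$$\gamma'\Delta(u_0-w)\le\gamma'\Delta e^{b(u_0-w)}/b=\gamma'Le^{-bw}.$$
At level $p_n$, the two log-quantiles differ by $\gamma'\Delta(\ell_n-u_0)$. This is of order $\Delta\ell_n\to0$, because $u_0\le(\log n)/(1+2b)+O(1)$ and $\ell_n\ge\log n-O(1)$.

ii) The integral equals $\tau\Delta^2/(1+2\Delta)$, and $n=(\sqrt{k_n})^{2+1/b}$.

iii) Let $u_1=u_0+T$. Set $\varphi=f_\Delta-f$ on $(u_0,u_1]$, and $\varphi=-e^{-u_1}(1-e^{-\Delta T})$ on $(u_1,u_1+1]$. Then $\int\varphi=0$. For $s=u-u_0>0$,
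$$|f_\Delta(u)/f(u)-1|=|(1+\Delta)e^{-\Delta s}-1|\le\Delta(1+s).$$
Together with $\Delta T\to0$, this gives the first bound. The integral in the second is at most
$$C\tau\Delta^2\int_T^\infty(1+s)^2e^{-s}\,ds\le C\tau\Delta^2e^{-T/2}.$$
Now use ii) and the definition of $T$. ∎

The next lemma hides a confounder at a fine scale of an observed covariate. The idea is that of Robins and Ritov (1997).

**Lemma A.2.** Suppose that a law $P$ satisfies Assumptions 1–3 with covariate $(V,W)$, where $V$ and $W$ are independent and the fits depend on $V$ only. Then there is a prior on $\mathcal B_n$, with the same fits and the same potential outcome laws, with the following properties. The covariate is $(V,X')$, where $X'$ is uniform on $[0,1)$. The mixture law of the sample is within $1/n$ in total variation of an i.i.d. sample in which $(V,D,Y)$ has its law under $P$ and $X'$ is independent of it.

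*Proof.* Choose a measurable map $F$ that sends the uniform law on $[0,1)$ to the law of $W$. Let $N=n^3$. For $\theta=(\theta_0,\dots,\theta_{N-1})\in[0,1)^N$, put
$$W=F\big((NX'+\theta_{\lfloor NX'\rfloor})\bmod1\big),$$
with $X'$ independent of $V$. Draw the remaining variables given $(V,W)$ as under $P$.

For each $\theta$, the variables other than $X'$ have law $P$, so the assumptions are preserved. Now let $\theta$ be uniform. With probability at least $1-n^2/N$, the integers $\lfloor NX_i'\rfloor$ are distinct. On that event, the $W_i$ are i.i.d. with the law of $W$, conditionally on the observed covariates. ∎

### A.3 Proof of Theorem 1

We first control the estimated thresholds.

**Lemma A.3.** Suppose that Assumptions 1–3 hold, $s\to0$, $ns\to\infty$, $\eta s^\omega=O(\sqrt s)$ and $A_s:=\varepsilon\eta s^{\omega-1}\to0$. Then
$$|S_j(\hat y_j(s))/s-1|\le(1+o(1))A_s+O_p((ns)^{-1/2}).$$

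*Proof.* Drop the index $j$. By unconfoundedness and the Cauchy–Schwarz inequality,
$$|E\hat S(y)-S(y)|=\big|E[(\Pi/\tilde\Pi-1)(\mu-\tilde\mu)]\big|\le\varepsilon\eta S(y)^\omega .$$

Choose $y_0$ with $S(y_0)=2s$. The summand of $\hat S(y)$ is a signed sum of three nonnegative functions, each nonincreasing and right-continuous in $y$. For $y\ge y_0$, each family has nested subgraphs, and its member at $y_0$ is an envelope. These envelopes have $L^2$ norm $O(\sqrt s)$, since $\|\tilde\mu(y_0,\cdot)\|\le\sqrt{2s}+\eta(2s)^\omega$.

For a VC-subgraph class of fixed index, the expected maximal deviation of the empirical mean is at most $Cn^{-1/2}$ times the $L^2$ norm of the envelope (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Therefore
$$Z:=s^{-1}\sup_{y\ge y_0}|\hat S(y)-E\hat S(y)|=O_p((ns)^{-1/2}).$$

Let $z=(A_s+Z)/(1-A_s)$, and work on the event $z<1$. If $S(y)=(1+t)s$ with $z<t<1$, then
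$$\hat S(y)\ge s\{(1+t)(1-A_s)-Z\}>s.$$
If $S(y)\le(1-z)s$, then $\hat S(y)\le s(1-z+A_s+Z)\le s$. By continuity of $S$, we get $|S(\hat y(s))/s-1|\le z$. ∎

**Upper bound.** In case i), take $s_2=r_n^{1/b}$ and $s_1=2s_2$. If $\eta s_2^\omega>\sqrt{s_2}$, replace $\tilde\mu_j$ by zero, so that Assumption 3 holds with $(\eta,\omega)=(1,1/2)$. The definition of $r_n$ gives
$$\min\{\varepsilon s_2^{-1/2},\ \varepsilon\eta s_2^{\omega-1}\}\le r_n,\qquad(ns_2)^{-1/2}\le r_n .$$
By Lemma A.3, $z_i=O_p(r_n)$ in Lemma 1. The relative error is thus $O_p(r_n\ell_n)$.

In case ii), let $x=e+\varepsilon\sqrt{k_n}$ and $\bar z=x/\sqrt{k_n}\to0$. Take $s_1=\bar z^{1/b}$ and $s_2=1/(n\bar z^2)$. Then $ns_2\to\infty$, $s_1/s_2=x^{2+1/b}$ and $z_i=O_p(\bar z)$. Since $\log x=O(\ell_n)$, Lemma 1 gives a relative error $O_p(\bar z\ell_n/\log x)=O_p(r_n\ell_n)$.

**Lower bound when $r_n\le2k_n^{-1/2}$.** Compare the two randomized experiments with $\Pi=1/2$, $X=U$, and $U\sim f$ or $U\sim f_\Delta$. The same fits are exact in both. For the submodel with $\tilde\mu_j=0$ and $\eta\ge2$, take $X$ constant instead. By Lemma A.1 ii), the total variation distance is at most $Cc_0$. Choose $c_0$ small and apply Lemma A.1 i).

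**Lower bound when $r_n>2k_n^{-1/2}$.** Now $\Delta$ is at most $2c_0$ times the second term of $r_n$. Let $Q$ be the randomized experiment with $\Pi=1/2$, $U\sim f_\Delta$, and an independent uniform covariate. Take $\tilde\Pi=1/2$.

We will construct a law $P$ with covariate $W$ and $U\sim f$ such that
$$P(D=1,\ U\in du)=\tfrac12(f+\varphi)(u)\,du. \tag{A.1}$$
Both $P$ and $Q$ will satisfy Assumption 3 for the same fits, which do not depend on the covariate.

This suffices. We have $f+\varphi\ge f/2$, so Lemmas A.1 iii) and A.2 give a mixture within $Cc_0+1/n$ of $Q^{\otimes n}$. Lemma A.1 i) then yields the bound.

*Case ii).* Here $T\le C\log x$, so $|\varphi|\le C\Delta Tf\le Cc_0\varepsilon f$. For small $c_0$, this is at most $\varepsilon f$. Let $W$ be a fair sign, let $\Pi=(1+\varepsilon W)/2$, and give $U$ the conditional density $f+W\varphi/\varepsilon$. Then (A.1) holds and $\mu_1\le2S_1$. Assumption 3 holds with $\tilde\mu_j=0$.

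*Case i).* The confounder will sometimes reveal the size of an exceedance, and otherwise report a decoy. The decoys keep $\mu_1$ close to a constant at every threshold.

Put $a=1-\omega$ and $g=\varphi/f$. For a constant $M\ge1$, let
$$\lambda=M\Delta/\varepsilon,\qquad \nu=\min(1,\lambda),\qquad m=\min(1,\lambda^{-2}),$$
so that $\nu/\sqrt m=\lambda$.

Draw $U\sim f$. Let $A$ be the event that $U>u_0$ and that an independent coin with success probability $\nu$ succeeds. Define $W=(R,\sigma)$ as follows.

- On $A$, set $R=U-u_0$ and $\sigma=1$.
- Off $A$, draw $R$ and $\sigma$ independently of each other and of everything else. Here $R$ is exponential with rate $a$, and $\sigma$ equals $1,-1,0$ with probabilities $m/2,\,m/2,\,1-m$.

Assign treatment with probability $\Pi=(1+H)/2$, where $H=\sigma g(u_0+R)/\nu$. The decoys have mean zero, so $E[H\mid U]=g(U)$, which proves (A.1). Also
$$|H|\le CT\Delta/\nu\le CT\max(\Delta,\varepsilon)\to0,$$
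so overlap holds.

For the propensity score error,
$$EH^2\le C\Big(\frac{\tau\Delta^2}{\nu}+\frac{m\Delta^2}{\nu^2}\Big)\le C\Big(\tau\Delta^2+\frac{\varepsilon^2}{M^2}\Big)\le C(c_0^2+M^{-2})\varepsilon^2 .$$
The last step uses $\Delta\le2c_0\varepsilon^{2b/(1+2b)}$. Fix $M$ large and then $c_0$ small. Assumption 3 i) follows.

For the outcome error, let $w=P(A\mid W)$. Since $P(A)\le1/2$, Bayes' formula gives
$$w(r,1)\le\frac{4\nu\tau e^{-r}}{ma\,e^{-ar}} .$$
Hence, for $s\ge0$,
$$E[w^21\{R>s\}]=\int_s^\infty\nu\tau e^{-r}w(r,1)\,dr\le C\lambda^2\tau^2e^{-(1+\omega)s}.$$
Write $G(u)=P(U>u\mid A^c)\le2e^{-u}$. Then
$$P(U>u\mid W)-G(u)=w\,\big(1\{u_0+R>u\}-G(u)\big).$$
The mean $e^{-u}$ is the best constant approximation to $P(U>u\mid W)$. Therefore, for all $u\ge0$,
$$\|P(U>u\mid W)-e^{-u}\|\le C\lambda\tau e^{-\omega(u-u_0)_+}\le\frac{CM\Delta\tau^a}{\varepsilon}e^{-\omega u}\le\frac\eta2e^{-\omega u}. \tag{A.2}$$
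The last step holds for small $c_0$, because $\Delta\le2c_0(\varepsilon\eta)^{b/(a+b)}$ implies $\Delta\tau^a\le Cc_0\varepsilon\eta$.

Take for $\tilde\mu_j$ the survival functions under $Q$, so that the fits are exact under $Q$. Then
$$|\tilde\mu_1-e^{-u}|\le\Delta(u-u_0)_+e^{-u}\le a^{-1}\Delta\tau^ae^{-\omega u}\le\frac\eta2e^{-\omega u}.$$
With (A.2), this proves Assumption 3 ii) under $P$. If $\eta\ge2$, then $\tilde\mu_j=0$ works for both laws too, by (A.2) and $S_j\le(\eta/2)S_j^\omega$. ∎

### A.4 Proof of Theorem 2

Write $r=\tau_n^b$ and $u_*=\log(1/\tau_n)$. The assumptions give $r\sim r_n$ and $(n\tau_n)^{-1/2}=o(r)$. At the level $s=\tau_ne^{-v}$,
$$Ls^b+\varepsilon\eta s^{-a}=r\Lambda(v).$$

**Upper bound.** The minimum in (4) is attained, since $\Lambda$ is positive and grows superlinearly in both directions. Lemma A.3 gives $z_i\le r\{\Lambda(v_i)+o_p(1)\}$. By Lemma 1, each log-quantile has error at most
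$$(\bar\gamma K+o_p(1))\,r\log(\tau_n/p_n).$$
This tends to zero, and adding the two arms gives the upper bound.

**Lower bound.** *Step 1: two tails.* The definition of $K$ implies
$$\sup_v\{v-\Lambda(v)/K\}\le\inf_v\{v+\Lambda(v)/K\}.$$
So there is a $v_0$ with $K|v-v_0|\le\Lambda(v)$ for all $v$.

Fix $\vartheta\in(0,1)$ and let $\lambda_0(v)=\vartheta K(v-v_0)$. For a constant $M>v_0$, define
$$\chi_0(v)=\operatorname{sign}(\lambda_0(v))\,\Big(|\lambda_0(v)|-\vartheta Le^{-bv}\min\{1,(M-v)_+\}\Big)_+ .$$
For $M$ large, $\chi_0$ is Lipschitz, vanishes on $(-\infty,-M]$, equals $\lambda_0$ on $[M,\infty)$, and satisfies
$$|\chi_0(v)|\le\vartheta e^{av},\qquad|\chi_0(v)-\lambda_0(v)|\le\vartheta Le^{-bv}. \tag{A.3}$$

Let $\chi(u)=r\chi_0(u-u_*)$. For large $n$,
$$S_\pm(u)=e^{-u\pm\chi(u)},\qquad u\ge0,$$
are survival functions. Call their densities $f_\pm$. The outcomes will be $e^{\gamma U}$, with $U\sim f_\pm$ and $\gamma=\vartheta\bar\gamma$.

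In this proof, put $\Delta=\vartheta Kr$, $u_0=u_*+v_0$ and $\gamma_\pm=\gamma/(1\mp\Delta)\le\bar\gamma$. If $S_\pm(u)=e^{-w}$, then
$$\gamma u=\gamma u_0+\gamma_\pm(w-u_0)\pm\gamma_\pm r(\chi_0-\lambda_0)(u-u_*).$$
The last term vanishes for $u\ge u_*+M$. For smaller $u$ we have $w=u+o(1)$ uniformly, so by (A.3) its absolute value is at most $\gamma_\pm Le^{-bw}$. Thus Assumption 2 holds. The corresponding quantiles $q_\pm$ at level $1-p_n$ satisfy
$$\frac{q_+-q_-}{q_+}=(2+o(1))\,\vartheta^2\bar\gamma Kr\log(\tau_n/p_n). \tag{A.4}$$

*Step 2: their difference.* Let $\Psi=(S_+-S_-)/2=e^{-u}\sinh\chi$. With $v=u-u_*$,
$$\frac{|\Psi(u)|}{\min\{S_+(u),S_-(u)\}^\omega}\le\varepsilon\eta\,|\chi_0(v)|\,e^{2r|\chi_0(v)|-av}\le(\vartheta+o(1))\varepsilon\eta. \tag{A.5}$$
This is uniform in $u$, by (A.3) and because $\chi_0$ vanishes on the left and grows linearly on the right.

Let $u_1=u_*+M+\log n$. Set $\Psi_1=\Psi$ on $[0,u_1]$, and $\Psi_1(u)=\Psi(u_1)e^{-2(u-u_1)}$ for $u>u_1$. Then $|\Psi_1|\le|\Psi|$, since $\chi$ is positive and increasing beyond $u_1$.

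Put $\psi=-\Psi_1'$ and $\xi=r\log n\to0$. On $[0,u_1]$ we have $f_\pm=e^{-u}(1+O(\xi))$. Beyond $u_1$, the densities $f_\pm$ decay at the rates $1\mp\Delta<2$. Hence
$$|\psi|\le C\xi\min(f_+,f_-).$$

Choose
$$m=\max\{\tau_ne^M,\ \min(\varepsilon,\varepsilon^2/\xi)\}.$$
Then $m\to0$, $\varepsilon^2/m\to0$ and $\xi\sqrt m/\varepsilon\to0$. The last limit uses $\xi\sqrt{\tau_n}/\varepsilon=\eta\tau_n^{\omega-1/2}\log n\to0$. Also, $\chi=0$ on $[0,\log(1/m)]$.

*Step 3: two causal models.* Let $V$ be Bernoulli$(m)$ and let $W$ be an independent fair sign. Put $W_j=(2j-1)W$ and
$$\Pi_j=\tfrac12\big(1+VW_j\,\varepsilon/\sqrt m\big).$$
Overlap holds, and Assumption 3 i) holds with equality for $\tilde\Pi=1/2$.

Under hypothesis $\varsigma\in\{+1,-1\}$, let $\sigma_j=\varsigma(2j-1)$. Given $(V,W)$, draw $D$, $U(0)$ and $U(1)$ independently, and set $Y(j)=e^{\gamma U(j)}$. If $V=0$, then $U(j)$ is standard exponential conditioned on $[0,\log(1/m)]$. If $V=1$, it has density
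$$\frac1m\Big(f_{\sigma_j}-\sigma_jW_j\frac{\sqrt m}{\varepsilon}\psi\Big)\qquad\text{on }(\log(1/m),\infty).$$
By Step 2, this is a probability density. The marginal density of $U(j)$ is $f_{\sigma_j}$, so the QTE is $\varsigma(q_+-q_-)$.

Let $\tilde\mu_j$ be exact on $V=0$, and equal to $\min\{1,(S_++S_-)/(2m)\}$ on $V=1$. Under either hypothesis,
$$\|\mu_j-\tilde\mu_j\|^2=\frac{\Psi^2}m+\frac{\Psi_1^2}{\varepsilon^2}\le(1+o(1))\frac{\Psi^2}{\varepsilon^2}.$$
By (A.5), Assumption 3 ii) holds.

Averaging over $W$ gives
$$P(V=1,\ D=j,\ U(j)\in du)=\tfrac12(f_{\sigma_j}-\sigma_j\psi)\,du.$$
For $u\le u_1$, this density equals $(f_++f_-)/4$ under both hypotheses. The observed mass beyond $u_1$ is $O(\tau_n/n)$. By Lemma A.2, we obtain two mixtures whose total variation distance tends to zero. Le Cam's argument shows that $R_n$ is at least the quantity in (A.4). Finally, let $\vartheta\uparrow1$. ∎

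### A.5 Proof of Lemma 2

Take $j=1$. Write $S=S_1(y)$ and $\xi_i=D_i(Z_i-h_i)$, and choose $\pi\in\mathcal G_0$ within $1/n$ of $\Pi$. The variables $\tilde\pi_i$, $v_i$ and $h_i$ are determined by $X_i$ and the earlier observations.

The product $\prod_i\tilde\pi_i^{D_i}(1-\tilde\pi_i)^{1-D_i}$ telescopes to the average likelihood over $\mathcal G_0$. It is therefore at least $2^{-d}e^{-1/c}$ times the likelihood of $\Pi$. Taking expected logarithms and applying Pinsker's inequality gives
$$2E\sum_i(\tilde\pi_i-\Pi(X_i))^2\le d\log2+1/c. \tag{A.6}$$

Let $N_{v,i}=\prod_{l\le i}(1+v_l\xi_l)$, which is positive because $|v_l\xi_l|\le1/2$. By the choice of $h_i$,
$$\sum_vN_{v,i}-\sum_vN_{v,i-1}=D_i(Z_i-h_i)\sum_vv_iN_{v,i-1}\le0 .$$
Hence $\log N_{v,n}\le\log(2^{d+1}+1)\le2d$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
$$\sum_iv_i\xi_i\le2d+\sum_iv_i^2\xi_i^2\qquad\text{for all }v\in\mathcal V. \tag{A.7}$$

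Apply (A.7) to the two sequences that belong to $\pi$. With (A.6) and $|\pi-\Pi|\le1/n$, this gives
$$E\Big|\sum_i\xi_i\Big(\frac1{\tilde\pi_i}-\frac1{\Pi(X_i)}\Big)\Big|\le Cd. \tag{A.8}$$
Next apply (A.7) to the constant sequence, using $\xi_i^2\le D_i(Z_i+h_i)$. We get
$$\sum_iD_ih_i\le8d+3\sum_iD_iZ_i.$$
By overlap, $E\sum_ih_i\le(8d+3nS)/c$.

By unconfoundedness, the variables $h_i+\xi_i/\Pi(X_i)-S$ are martingale differences. Their second moments are at most $C(Eh_i+S)$, so their sum has second moment at most $C(nS+d)$. Combine this with (A.8) and divide by $n$. ∎

### A.6 Proofs of Theorems 3 and 4 and of Remark 2

**Upper bounds.** Let $s=r_n^{1/b}$, $n'=\lfloor n/2\rfloor$, $m_2=\lceil n's\rceil$ and $m_1=\lceil4m_2/c\rceil$. Let $y_i$ be the $m_i$-th largest outcome in arm $j$ among the first $n'$ observations.

The continuous function $G_j(y)=P(D=j,\ Y>y)$ lies between $cS_j(y)$ and $S_j(y)$. Chebyshev's inequality for binomial counts gives $G_j(y_i)=(1+o_p(1))m_i/n'$. Thus, with probability tending to one,
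$$s/2\le S_j(y_2)\le S_j(y_1)/3\le Cs .$$

Compute $s_i=\check S_j(y_i)$ from the remaining observations. By Lemma 2,
$$s_i/S_j(y_i)-1=O_p\big((ns)^{-1/2}+d/(ns)\big)=O_p(r_n).$$
Lemma 1 now proves Theorem 3 i).

For Theorem 4, clip the logistic functions to $[c,1-c]$ and place $\theta$ on a grid of mesh $1/(nd)$. The complexity is $O(d\log n)$, which gives the upper bound.

**Lower bounds.** We treat both theorems together. Constants may now depend on an integer $J$. In each case there are a distinguished point $x_*$, a finite set $\mathcal X_1$, and random labels $l(x)\in\{0,\dots,J\}$ for $x\in\mathcal X_1$.

- *Parity class.* Take $J=1$, $d'=d$, $\mathcal X_1=\{0,1\}^d$, and $l(x)=\theta^Tx\bmod2$ with $\theta$ uniform.
- *Logistic model.* Fix $J\ge2$ and take $d'=d^{1-1/J}$. Let $x_*=0$, let $\mathcal X_1$ be the $d$ standard basis vectors, and let the labels be independent Binomial$(J,1/2)$.

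Apply Lemma A.1 with $r_n=k_n^{-1/2}+(d'/n)^{b/(1+b)}$. If $r_n\le2k_n^{-1/2}$, take $X=x_*$ and use parts i) and ii). Otherwise,
$$d'\to\infty\qquad\text{and}\qquad n\tau\Delta\le Cc_0d'. \tag{A.9}$$

*Step 1: matching moments.* For $\varsigma=\pm1$, define
$$\pi_l=\frac14+\frac l{2J},\qquad t_l^\varsigma=\frac12+\frac{\varsigma(-1)^l}{8\pi_l}\in[0,1].$$
If $l$ is Binomial$(J,1/2)$, then $Et_l^\varsigma=(1+\varsigma\Gamma)/2$, where
$$\Gamma=\frac14E\frac{(-1)^l}{\pi_l}=\frac14\int_0^\infty e^{-x/4}\Big(\frac{1-e^{-x/(2J)}}2\Big)^Jdx>0 .$$

Suppose that at most $J$ units share the label $l$. Each draws $D\sim$ Bernoulli$(\pi_l)$ and $I\sim$ Bernoulli$(t_l^\varsigma)$ independently, and reveals $(D,DI)$. The likelihood is a product of at most $J$ factors of the form
$$1-\pi_l\qquad\text{or}\qquad\pi_l/2\pm\varsigma(-1)^l/8.$$
The part of this product that depends on $\varsigma$ is $\varsigma(-1)^l$ times a polynomial in $l$ of degree less than $J$. Its expectation is a multiple of a $J$-th finite difference, so it vanishes. Hence the revealed data have the same law for both values of $\varsigma$.

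*Step 2: embedding in the tail.* Let $\varphi^\pm$ be the positive and negative parts of $\varphi$. Put $\zeta=\int\varphi^+=\int\varphi^-$ and $m=\zeta/\Gamma\le C\tau\Delta$.

With probability $m$, draw $X$ uniformly from $\mathcal X_1$, and draw $(D,I)$ as in Step 1 with label $l(X)$. Give $U$ the density $\varphi^+/\zeta$ if $I=1$, and $\varphi^-/\zeta$ if $I=0$.

Write the average of $t^\varsigma_{l(x)}$ over $\mathcal X_1$ as $(1+\varsigma\Gamma)/2+\xi$. In both cases $E\xi^2\le1/d$; for parities, $\xi=0$ unless $\theta=0$. The stratum $\mathcal X_1$ contributes
$$f_{\rm rare}=\frac{|\varphi|}{2\Gamma}+\frac{\varsigma\varphi}2+\frac{\xi\varphi}\Gamma$$
to the density of $U$. By Lemma A.1 iii),
$$0\le f_{\rm rare}\le|\varphi|/\Gamma=o(1)\min(f,f_\Delta).$$

With probability $1-m$, set $X=x_*$ and $\Pi=1/2$. On this event, give $U$ the subdensity $f-f_{\rm rare}$ if $\varsigma=-1$, and $f_\Delta-f_{\rm rare}$ if $\varsigma=1$.

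For every labeling, the marginal density of $U$ is then exactly $f$ or $f_\Delta$. The law belongs to the model. In the logistic case, the coefficients are $\operatorname{logit}\pi_l\in[-\log3,\log3]$.

*Step 3: total variation.* Under both hypotheses, replace the subdensity at $x_*$ by
$$f_*=f+\varphi/2-|\varphi|/(2\Gamma)\ge f/2,$$
which also has mass $1-m$. The original subdensity differs from $f_*$ by $-\xi\varphi/\Gamma$, plus $f_\Delta-f-\varphi$ when $\varsigma=1$. By Lemma A.1 iii) and (A.9), the prior mean of $n\chi^2$ for this replacement is at most
$$Cc_0^2+Cn\tau\Delta^2/d=Cc_0^2+o(1).$$
So each mixture changes by at most $Cc_0+o(1)$ in total variation.

After the replacement, Step 1 shows that the two mixtures agree outside an exceptional event that depends only on the covariates.

For parities, the exceptional event is that the sampled points of $\mathcal X_1$ are linearly dependent modulo $2$. Outside it, their labels are independent fair bits. By Markov's inequality and (A.9), there are more than $d/2$ such points with probability at most $Cc_0$. Given at most $d/2$ points, dependence has probability at most $2^{-d/2}$.

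For the logistic model, the exceptional event is that some basis vector occurs more than $J$ times. Its probability is at most
$$d(nm/d)^{J+1}\le Cd^{-1/J}.$$

In both cases, the total variation distance is at most $Cc_0+o(1)$. For small $c_0$, Lemma A.1 i) shows that $R_n$ is at least a constant multiple of $r_n\ell_n$. This proves Theorem 3 ii). Since $J$ is arbitrary, it also proves Theorem 4.

**Proof of Remark 2.** Only the treated arm in Step 2 needs checking. We have
$$\zeta\ge\int_{u_0}^{u_0+1}\varphi=\tau e^{-1}(1-e^{-\Delta})\ge\tau\Delta/C .$$
The stratum $\mathcal X_1$ therefore contributes to $\|\mu_1\|$ at most
$$\frac{\sqrt m}{\zeta}\int_u^\infty|\varphi|\le C\sqrt{\tau\Delta}\,e^{-\omega(u-u_0)_+}\le C\tau^{(1+b)/2-\omega}e^{-\omega u}=o(1)\,e^{-\omega u}.$$
It contributes only for $u\le u_0+T+1$, where $S_1=(1+o(1))e^{-u}$. The point $x_*$ contributes at most $S_1/\sqrt{1-m}$. The sum is at most $2S_1^\omega$ for large $n$. ∎
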